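\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Min}{\textsc{Min}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\addr}{\operatorname{addr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\View}{\mathcal{V}}

\title{Deterministic Graphical Games Are Harder than Bottleneck Paths\\
in the Semi-Streaming Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorbachev (2026) reduced the directed $s$--$t$ bottleneck path (BP) problem to
deterministic graphical games (DGGs). We show that in the semi-streaming model
the games are strictly harder. For $p\le\sqrt n$, every randomized $p$-pass
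algorithm that computes the value of an $n$-vertex DGG from an adversarially
ordered edge stream needs $\Omega(n^2/p^2)$ bits, even for acyclic games with
two terminals. Thus $n^{1+o(1)}$ bits force $n^{1/2-o(1)}$ passes, whereas a
recent reachability algorithm solves BP in $n^{1/3+o(1)}$ passes.

The bound comes from a nearly tight two-party tradeoff: with
$r\le n/\log^3 n$ rounds, $\Omega(n^2/r)$ bits are necessary for DGGs and
$O((n^2/r)\log 2r)$ bits suffice. The same lower bounds hold for exact
degeneracy and for the lexicographically first maximal independent set. This
raises their semi-streaming lower bounds from $\widetilde\Omega(n^{1/3})$ to
$\widetilde\Omega(n^{1/2})$ passes.
\end{abstract}

\section{Introduction}

A \emph{deterministic graphical game} (DGG)~\cite{Washburn} is played by \Min{}
and \Max{} on a directed graph with $n$ vertices and $m$ edges. The sinks are
called terminals and carry payoffs. Every other vertex belongs to one of the
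players, who picks the next edge when the play arrives there. A finite play is
worth the payoff of its terminal, and an infinite play is worth $0$. The DGG
problem asks for the minimax value of a given start vertex. The directed
$s$--$t$ \emph{bottleneck path} (BP) problem asks, in an edge-weighted digraph,
for the least $\theta$ such that the edges of weight at most $\theta$ contain an
$s$--$t$ path.

Both problems have almost linear comparison-based
algorithms~\cite{GT,AHMS}. Chechik, Kaplan, Thorup, Zamir, and
Zwick~\cite{CKTZZ} claimed a linear one for DGGs. Gorbachev~\cite{Gorbachev}
found a game on which their procedure fails, and he reduced BP to the DGG
problem in linear time. It is natural to ask whether this relation can be
improved to an equivalence. On a random-access machine the two running times
are too close to linear for current methods to separate them. We therefore
study the question in two models that admit unconditional lower bounds.

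In both models the vertices, owners, payoffs, and start vertex are known in
advance, and the input is the edge set. A \emph{streaming algorithm} makes $p$
passes over the edges in an adversarial order. It is \emph{semi-streaming} if it
uses $n\log^{O(1)}n$ bits. In the \emph{two-party model}, the edges are divided
between Alice and Bob. An \emph{$r$-round protocol} consists of $r$ alternating
messages, possibly empty, after which the last recipient answers. Each message
comes from a prefix-free set determined by the earlier ones. The \emph{cost} is
the worst-case total length. Randomized algorithms and protocols may use public
coins and err with probability $1/3$. Logarithms are binary.

Hoppenworth, Li, Mahabadi, and Tarnawski~\cite{HLMT} recently solved directed
reachability in $n^{1/3+o(1)}$ semi-streaming passes, and binary search extends
this to BP. Games inherit the $\Omega(\log n/\log\log n)$-pass lower bound for
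reachability~\cite{GO}. For other problems with near-linear communication
complexity, polynomial pass lower bounds were first proved by Assadi, Chen, and
Khanna~\cite{ACK}. They obtained $\widetilde\Omega(n^{1/5})$ passes for the
lexicographically first maximal independent set (LFMIS). Assadi, Ghosh, Loff,
Mittal, and Mukhopadhyay~\cite{AGLMM} improved this to
$\widetilde\Omega(n^{1/3})$ and extended it to degeneracy. Their bound is
optimal for the hidden pointer chasing problem from which they reduce. To our
knowledge, it is the strongest bound of this kind so far.

We prove that $r$-round protocols for DGGs cost $\Omega(n^2/r)$ bits for all
$r\le n/\log^3 n$, even on acyclic games with two terminals
(Theorem~\ref{thm:main}). Hence semi-streaming algorithms need
$\widetilde\Omega(\sqrt n)$ passes, polynomially more than for BP
(Corollaries~\ref{cor:stream} and~\ref{cor:sep}). A deterministic protocol for
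all DGGs matches the communication bound within a factor $O(\log 2r)$
(Theorem~\ref{thm:upper}). The lower bounds carry over to LFMIS and degeneracy
(Theorem~\ref{thm:other}). Finally, we strengthen Gorbachev's counterexample.
The lemma of~\cite{CKTZZ} whose proof he refuted is itself false for inputs
given as adjacency arrays without preprocessing (Proposition~\ref{prop:eight}).

Our separation is in terms of passes and vertices. It does not decide the
questions about linear running time in~\cite{Gorbachev}.
Theorem~\ref{thm:upper} also shows that the two-party argument cannot give
substantially more than $\sqrt n$ passes, while retrograde analysis uses $O(n)$
passes. This leaves the following question.

\begin{quote}
\centering\textit{Can the value of a DGG be computed in $n^{1-\Omega(1)}$
semi-streaming passes?}
\end{quote}

\section{Affine Chasing and a Round Lower Bound}
\label{sec:chasing}

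We will see that a game with $O(L)$ vertices can perform one lookup in a table
of $L^2$ bits. We therefore want a computation that makes one lookup in each of
$k$ tables, and for which halving the number of rounds forces the parties to
communicate a constant fraction of \emph{all} the tables. Ordinary pointer
chasing with random functions~\cite{NW,MYZ} is unsuitable because its
trajectories merge, which makes speculative chasing cheap. We prevent merging by
carrying a state that is longer than an address.

Let $k\ge1$, let $N=2^\nu\ge2$, and put $M=kN$. Let $w$ be an integer with
\begin{equation}\label{eq:w}
  2^w\ge10^4M^3,
\end{equation}
and put $b=16w$. We write elements of the fields $\F_{2^w}$ and $\F_{2^b}$ as
bit strings in polynomial bases. For $u\in\F_{2^w}$, let $\addr(u)$ be its first
$\nu$ bits. The set of \emph{cells} is $\Cells=[k]\times\{0,1\}^\nu$, and the
cells with first coordinate $i$ form the $i$th \emph{table}.

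For each cell $e$, Alice holds $x_e\in\F_{2^b}$ and Bob holds $y_e\in\F_{2^b}$.
The first $2w$ bits of the product $x_ey_e$ form the \emph{content}
$z_e=(\alpha_e,\beta_e)\in\F_{2^w}^2$ of the cell. Define
\[
  f_i(u)=\alpha_{(i,\addr(u))}\,u+\beta_{(i,\addr(u))},
  \qquad u_1=0,\qquad u_{i+1}=f_i(u_i).
\]
The \emph{affine chasing} problem asks for the first bit of $u_{k+1}$. With $k$
rounds, it is solved at cost $O(kw)$ by following the states $u_i$.

For $1\le j<i\le k+1$, let $g_{j,i}=f_{i-1}\circ\dots\circ f_{j+1}$, which is
the identity when $i=j+1$. Thus $u_i=g_{j,i}(u_{j+1})$. Call $z$
\emph{balanced} if, for all such $j,i$ and all addresses $a$,
\begin{equation}\label{eq:balanced}
  \Pr_{u\in\F_{2^w}}[\addr(g_{j,i}(u))=a]\le\frac{1.1}{N}.
\end{equation}

\begin{lemma}\label{lem:balanced}
A uniformly random $z$ is balanced with probability at least $0.99$.
\end{lemma}

\begin{proof}
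Fix $j,i,a$, and let $\varphi$ be the left side of~\eqref{eq:balanced}. If
$i=j+1$, then $\varphi=1/N$, so suppose that $i>j+1$.

The maps $f_1,\dots,f_k$ are independent. Each sends any two distinct states to
a uniformly random pair, whether or not their addresses agree. In particular,
$\Ex\varphi=1/N$. Follow two independent uniform states through the maps that
make up $g_{j,i}$. With probability at most $k2^{-w}$, they coincide before the
last map is applied. Otherwise their final images are independent and uniform.
Hence $\Ex\varphi^2\le N^{-2}+k2^{-w}/N$, and Chebyshev's inequality gives
$\Pr[\varphi>1.1/N]\le100kN2^{-w}$. There are at most $k^2N$ triples $(j,i,a)$,
and $100k^3N^22^{-w}\le0.01$ by~\eqref{eq:w}.
\end{proof}

The next lemma says that a protocol learns about $z$ only by opening one batch
of cells per round. It is a distributional form of round-preserving
lifting~\cite{dRNV,CFKMP}. Its proof uses the blockwise density and Fourier
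estimate of G\"o\"os, Lovett, Meka, Watson, and Zuckerman~\cite{GLMWZ}, and the
density-restoring partition of G\"o\"os, Pitassi, and Watson~\cite{GPW}. We give
all details.

\begin{lemma}\label{lem:views}
Run a deterministic $r$-round protocol of cost $C$ on independent uniform inputs
$x,y$. There are random variables $\View_0,\dots,\View_r$ and random sets
$\emptyset=Q_0\subseteq\dots\subseteq Q_r\subseteq\Cells$, all functions of
$(x,y)$, with the following properties.
\begin{enumerate}
\item[(i)] $\View_t$ determines $Q_t$ and the restriction of $z$ to $Q_t$. It
  also determines $Q_{t+1}$ if $t<r$, and the protocol's answer if $t=r$.
\item[(ii)] Obtain $z^{(t)}$ from $z$ by giving all cells outside $Q_t$ fresh
  uniform contents. Then $(\View_t,z)$ and $(\View_t,z^{(t)})$ have statistical
  distance at most $2^{-w}$.
\item[(iii)] $\Ex|Q_r|\le(C+2r)/(2w)$.
\end{enumerate}
\end{lemma}

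\begin{proof}
Let $X$ be a nonempty set of inputs of one party, all of which agree on a set
$A$ of cells. Call $X$ \emph{dense outside $A$} if
$\Pr_{x\in X}[x_I=\xi]\le2^{-12w|I|}$ for all $I\subseteq\Cells\setminus A$ and
all $\xi$. Its \emph{deficiency} is
\[
  \Delta(X,A)=16w\,|\Cells\setminus A|-\log|X|\ge0.
\]

\emph{Restoring density.}
Any such $X$, dense or not, can be partitioned as follows. Let $X'$ be the set of
inputs not yet assigned to a part. Choose an inclusion-maximal set
$I\subseteq\Cells\setminus A$, possibly empty, for which some $\xi$ has
$\Pr_{x\in X'}[x_I=\xi]\ge2^{-12w|I|}$. Make $P=\{x\in X':x_I=\xi\}$ a part, and
repeat. By maximality, $P$ is dense outside $A\cup I$. Moreover,
\begin{equation}\label{eq:restore}
  \Delta(P,A\cup I)\le\Delta(X,A)-4w|I|+\log(|X|/|X'|).
\end{equation}
List the inputs in order of assignment. The $j$th input from the end has
$|X'|\ge j$. So, for the part containing a uniform $x\in X$, the last term
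of~\eqref{eq:restore} has expectation at most
$|X|^{-1}\sum_{j=1}^{|X|}\log(|X|/j)\le\log\mathrm{e}<2$.

\emph{Extending the protocol.}
We add announcements to every message. After each round, the inputs consistent
with the extended transcript will form a rectangle $X\times Y$. The transcript
will determine sets $A,B$ of cells such that $X$ is constant on $A$ and dense
outside $A$, and $Y$ is constant on $B$ and dense outside $B$. Initially
$A=B=\emptyset$. Let $Q_t$ be $A\cup B$ after round $t$, and put
$Q_{-1}=\emptyset$.

Suppose that Alice speaks in round $t$; Bob's rounds are symmetric. She makes
three announcements, each of which shrinks $X$ and leaves $Y$ unchanged.
\begin{enumerate}
\item She sends her original message.
\item She sends $z_e$ for all $e\in Q_{t-1}\setminus Q_{t-2}$. She knows these
  contents because the cells entered $B$ in the preceding round, which made
  $y_e$ public.
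\item She partitions the current $X$ as above and names the part containing
  $x$. The corresponding set $I$ is added to $A$.
\end{enumerate}
This maintains the invariant.

Let $\View_t$ consist of the extended transcript of the first $t$ rounds and the
entire input of the recipient of message $t$. For $t=0$, use the input of the
first speaker. After round $t$, the contents of $Q_{t-1}$ have been announced,
and the sender's input is public on $Q_t\setminus Q_{t-1}$. The recipient
produces the next extended message or the answer. This proves~(i).

\emph{Counting cells.}
Consider the potential $\Delta(X,A)+\Delta(Y,B)$, which starts at $0$ and is
never negative. An announcement of type 1 or 2 raises it, in expectation, by the
entropy of that announcement given the past. This is at most its expected
length. These lengths add up to at most $C+2w\,\Ex|Q_r|$. The sets $I$ from the
announcements of type 3 have total size at least $|Q_r|$.
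By~\eqref{eq:restore},
\[
  0\le C+2w\,\Ex|Q_r|+2r-4w\,\Ex|Q_r|,
\]
which is~(iii).

\emph{The remaining cells.}
Fix the extended transcript of the first $t$ rounds, and assume by symmetry that
$\View_t$ contains $x$. Now $x\in X$ and $y\in Y$ are independent and uniform.
Let $\chi$ be an additive character of the contents outside $Q_t$ that is
nontrivial on exactly the cells of a set $I\ne\emptyset$. Then
\[
  \chi(z)=H(x_I,y_I),\qquad\text{where}\qquad
  H(x_I,y_I)=\prod_{e\in I}(-1)^{\lambda_e(x_ey_e)}
\]
and each $\lambda_e\colon\F_{2^b}\to\F_2$ is a nonzero linear map. The $\pm1$
matrix $H$ has order $2^{16w|I|}$. Its rows are orthogonal, because
multiplication by a nonzero field element is a bijection. Let $\mu$ and $\eta$
be the distributions of $x_I$ and $y_I$. By Cauchy--Schwarz and density,
\[
  \bigl(\Ex_x|\Ex_y\chi(z)|\bigr)^2
  \le\|\mu\|_\infty\|H\eta\|_2^2
  =\|\mu\|_\infty\,2^{16w|I|}\,\|\eta\|_2^2
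  \le2^{-8w|I|}.
\]
Fewer than $2^{2w|I|}$ characters correspond to each $I$. By Fourier inversion,
the statistical distance of a distribution from uniform is at most half the sum
of $|\Ex\chi|$ over all nontrivial $\chi$. Averaged over $x$, the distance of
the contents outside $Q_t$ from uniform is therefore at most
\[
  \frac12\sum_{I\ne\emptyset}2^{2w|I|}\,2^{-4w|I|}
  \le\frac12\bigl((1+2^{-2w})^M-1\bigr)\le M2^{-2w}\le2^{-w}.
\]
Averaging over transcripts gives~(ii).
\end{proof}

\begin{theorem}\label{thm:chasing}
Under~\eqref{eq:w}, every randomized protocol for affine chasing with $r\le k/2$
rounds has cost at least $wM/25$, which is $1/400$ of the length of either
party's input.
\end{theorem}

\begin{proof}
Let $C$ be the cost. Fix the coins so that the protocol is correct with
probability at least $2/3$ on uniform inputs, and apply Lemma~\ref{lem:views}.
Write $\varepsilon=2^{-w}$. By Lemma~\ref{lem:balanced} and~(ii) with $t=0$,
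\begin{equation}\label{eq:case1}
  \Pr[z\text{ is not balanced}]\le0.01+\varepsilon.
\end{equation}

For $i\in[k]$, let $e_i=(i,\addr(u_i))$ be the cell visited in table $i$. Let
$j_t$ be the least $i$ with $e_i\notin Q_t$, or $k+1$ if there is none. By~(i),
$\View_t$ determines $j_t$ and $u_{j_t}$, and both are unchanged when $z$ is
replaced by $z^{(t)}$.

Fix a value of $\View_t$ with $j=j_t\le k$, and run the chase on $z^{(t)}$. The
cell $e_j$ has a fresh content, so $u_{j+1}$ is uniform and independent of the
tables after table $j$. Condition~\eqref{eq:balanced} for $(j,i,a)$ depends only
on those tables. Consequently, in this chase,
\begin{equation}\label{eq:guess}
  \Pr[z^{(t)}\text{ is balanced and }\addr(u_i)=a\mid\View_t]\le\frac{1.1}{N}
  \qquad\text{for all $i>j_t$ and all $a$.}
\end{equation}

For $t<r$, let $Z_t$ be the number of indices $i$ with $j_t<i\le k$ and
$e_i\in Q_{t+1}\setminus Q_t$ if $z$ is balanced, and let $Z_t=0$ otherwise.
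This is a function of $(\View_t,z)$ with values in $[0,k]$. Since $\View_t$
determines $Q_{t+1}\setminus Q_t$, we may sum~\eqref{eq:guess} over its cells.
Together with~(ii), this gives
\[
  \Ex Z_t\le\frac{1.1}{N}\,\Ex|Q_{t+1}\setminus Q_t|+k\varepsilon.
\]
Suppose that $z$ is balanced and $j_r=k+1$. Then each $e_i$ lies in
$Q_{t+1}\setminus Q_t$ for some $t<r$, and $i\ge j_t$ for this $t$. Equality
holds for at most $r$ indices $i$. Thus $\sum_tZ_t\ge k-r\ge k/2$, and Markov's
inequality gives
\begin{equation}\label{eq:case2}
  \Pr[z\text{ is balanced and }j_r=k+1]\le\frac{2.2\,\Ex|Q_r|}{M}+2r\varepsilon.
\end{equation}

Finally, $\View_r$ determines the answer, and exactly $N/2$ addresses begin with
that bit. By~\eqref{eq:guess} with $i=k+1$ and by~(ii),
\begin{equation}\label{eq:case3}
  \Pr[z\text{ is balanced, }j_r\le k,\text{ and the answer is correct}]
  \le0.55+\varepsilon.
\end{equation}

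Add \eqref{eq:case1}, \eqref{eq:case2}, and~\eqref{eq:case3}. Since
$(2r+2)\varepsilon\le0.01$, we get $2/3\le0.57+2.2\,\Ex|Q_r|/M$, and so
$\Ex|Q_r|\ge M/25$. Now~(iii) gives $C\ge2wM/25-2r$. This is at least $wM/25$,
because $2r\le k\le M/2$ and $w\ge13$.
\end{proof}

\section{A Reduction from Affine Chasing to the DGG Problem}
\label{sec:reduction}

Let $w$ and $L$ be powers of two with $L\ge b^2$, and set $N=L^2/b$. We first
express affine chasing as a monotone circuit with $O(kL)$ gates whose
\emph{wires} encode $x$ and $y$. The idea that unbounded fan-in reduces the gate
count to the square root of the table size is classical; see~\cite{Dancik}.

The only sources of the circuit are the constants $\mathbf0$ and $\mathbf1$.
Every bit is represented by two gates, one for the bit and one for its negation.
By De Morgan's laws, any fixed Boolean circuit can then be simulated by binary
AND and OR gates with a constant-factor overhead.

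Consider Alice's part of table $i$. Arrange its $bN=L^2$ bits in an $L\times L$
matrix $T$, with $L/b$ cells in each row. The address of $u_i$ specifies a row
$\rho$ and a cell in that row. A standard decoder with $O(L)$ gates computes $L$
bits $d_1,\dots,d_L$, where $d_j=1$ exactly when $j\ne\rho$. For each column $c$
and each $\sigma\in\{0,1\}$, add the single AND gate
\[
  h_{c,\sigma}=\mathbf1\wedge\bigwedge_{j\colon T[j,c]\ne\sigma}d_j.
\]
It evaluates to $1$ exactly when $T[\rho,c]=\sigma$. These $2L$ gates therefore
represent row $\rho$, and a multiplexer with $O(L)$ gates extracts the required
cell. We call the wires from the $d_j$ to the $h_{c,\sigma}$ Alice's
\emph{private} wires.

Build the same gadget, with a separate decoder, for Bob's part of table $i$.
Schoolbook field arithmetic then computes $u_{i+1}$ with $O(b^2)=O(L)$ gates.
Chain the $k$ steps, and let the output gate $o$ be the first bit of $u_{k+1}$.

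The circuit has $O(kL)$ gates. Its gates, a topological order, and all wires
other than the private ones are independent of $x$ and $y$. Private wires enter
only AND gates, and no gate is incident to private wires of both parties.

To obtain a game, make $\mathbf0$ and $\mathbf1$ terminals with payoffs $1$ and
$2$. Give the AND gates to \Min{} and the OR gates to \Max, direct an edge from
each gate to each of its inputs, and start at $o$. Bob holds the edges of his
private wires, and Alice holds all other edges.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $1\le r\le n/\log^3n$, every randomized
$r$-round protocol that computes the value of an $n$-vertex DGG has cost
$\Omega(n^2/r)$. This holds even for acyclic games with two terminals, of
payoffs $1$ and $2$.
\end{theorem}

\begin{proof}
By induction along the topological order, the game value of each gate is its
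Boolean value plus one. A protocol for the game thus solves affine chasing.

The game has at most $c_0kL$ vertices for an absolute constant $c_0\ge1$. Put
$k=2r$. Let $L$ be the largest power of two with $c_0kL\le n$, and let $w$ be
the least power of two with $w\ge7\log n$. Then
$L=\Theta(n/r)=\Omega(\log^3n)$, so $L\ge b^2$ for large $n$. Also
$M=kL^2/b\le n^2$, so~\eqref{eq:w} holds for large $n$. Pad the game to $n$
vertices with vertices that lead directly to a terminal. By
Theorem~\ref{thm:chasing}, the cost is at least
\[
  \frac{wM}{25}=\frac{kL^2}{400}=\Omega(n^2/r).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:stream}
For $1\le p\le\sqrt n$, every randomized $p$-pass streaming algorithm for these
games uses $\Omega(n^2/p^2)$ bits. In particular, semi-streaming algorithms need
$\widetilde\Omega(\sqrt n)$ passes.
\end{corollary}

\begin{proof}
Place Alice's edges before Bob's. By exchanging memory states, the parties turn
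an algorithm with $S$ bits into a $(2p-1)$-round protocol of cost $(2p-1)S$.
\end{proof}

For the comparison with BP we use the result of~\cite{HLMT} in the following
form: a randomized streaming algorithm decides directed $s$--$t$ reachability
with $n^{1+o(1)}$ bits and $n^{1/3+o(1)}$ passes.

\begin{corollary}\label{cor:sep}
With $n^{1+o(1)}$ bits, a randomized streaming algorithm can compute the value
of an $n$-vertex BP instance with $\log^{O(1)}n$-bit weights in $n^{1/3+o(1)}$
passes. With the same memory, computing the value of an $n$-vertex DGG takes at
least $n^{1/2-o(1)}$ passes.
\end{corollary}

\begin{proof}
For BP, maintain the largest weight known to be infeasible and the smallest
weight known to be feasible. Use one pass to sample a uniform edge whose weight
lies strictly between them. Test that weight by running the reachability
algorithm $O(\log n)$ times on the edges that are no heavier. As in quickselect,
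no edge remains between the two bounds after $O(\log n)$ iterations, with high
probability. The second statement follows from Corollary~\ref{cor:stream}.
\end{proof}

Gorbachev's reduction adds two vertices per edge, so it does not itself compare
the problems in this model. The search above does. Reachability is a one-player
DGG on the same vertices, so BP reduces to $O(\log n)$ games with $n$ vertices.
Corollary~\ref{cor:sep} rules out such a streaming reduction in the opposite
direction.

\section{A Nearly Matching Protocol}

The \emph{\Min-attractor} of a set $U$ of terminals is the least set
$R\supseteq U$ that contains every \Min{} vertex with a successor in $R$ and
every \Max{} vertex with all successors in $R$. We use the standard fact behind
retrograde analysis (see~\cite{AHMS}). For $\theta<0$, a vertex has value at
most $\theta$ exactly when it lies in the \Min-attractor of the terminals of
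payoff at most $\theta$. The symmetric statement holds for \Max{} and
$\theta>0$. It therefore suffices to compute, for each player, the attractors of
all prefixes of a sorted list of terminals.

\begin{theorem}\label{thm:upper}
For $1\le r\le n$, the value of an arbitrary $n$-vertex DGG can be computed by a
deterministic $r$-round protocol of cost $O((n^2/r)\log2r)$.
\end{theorem}

\begin{proof}
For $r<8$, the sender of the last message transmits an adjacency matrix.
Otherwise put $L=\lceil8n/r\rceil\le n$. We describe the computation for \Min.
The one for \Max{} runs in the same messages.

Each party forms lists from its own edges. The \emph{in-list} of a vertex
contains its \Min{} predecessors, and the \emph{out-list} of a \Max{} vertex
contains its successors. The parties maintain a common set $R$ that contains the
current prefix and lies inside its attractor. Initially the prefix and $R$ are
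empty.

The protocol runs in phases. Let $R_0$ be the set $R$ at the start of a phase.
Each party sends one message. It names the \Min{} vertices outside $R_0$ that
have one of the party's edges into $R_0$, and these vertices join $R$. It also
\emph{publishes} every previously unpublished list that has at most $L$ members
outside $R_0$, by naming the list and those members. Without further
communication, both parties then apply two rules as long as they enlarge $R$:
\begin{itemize}
\item add the members of a published in-list of a vertex in $R$;
\item add a \Max{} vertex whose two out-lists are published and contained in $R$.
\end{itemize}

Suppose that afterwards $|R\setminus R_0|\le L$ and both in-lists of every
vertex in $R\setminus R_0$ are published. Then all \Min{} predecessors of $R$
lie in $R$. A \Max{} vertex with an unpublished out-list has more than $L$
successors outside $R_0$, and hence one outside $R$. So $R$ is the attractor of
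the current prefix. The parties record it, add the next terminal, and return to
the two rules within the same phase. They stop when no terminal remains.

If the supposition fails, the phase ends. Either more than $L$ vertices have
been added, or a vertex of $R$ has an in-list with more than $L$ members outside
$R_0$. In the latter case, all those members lie in $R$ after the next exchange.
Thus any two consecutive phases add more than $L$ vertices. There are at most
$2n/L+1$ phases, and hence at most $4n/L+2\le r$ messages.

Each of the $O(n)$ lists is published at most once. As a subset of size at most
$L$, it takes $O(L\log(\mathrm{e}n/L)+\log n)$ bits, including its name. All
other communication takes $O(n\log n)$ bits. For $r\le n$, the total is
$O((n^2/r)\log2r)$.
\end{proof}

\section{Reductions to LFMIS and Degeneracy}

In an undirected graph with ordered vertices, a vertex belongs to the LFMIS
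exactly when none of its earlier neighbors does. The \emph{degeneracy} of a
graph is the largest minimum degree of a nonempty subgraph. Both problems are
known to simulate circuits~\cite{Cook,AM}. We need versions of these simulations
that spend no vertices on private wires.

\begin{theorem}\label{thm:other}
On $n$-vertex graphs, computing the LFMIS and computing the exact degeneracy
each require randomized $r$-round cost $\Omega(n^2/r)$ for
$1\le r\le n/\log^3n$. Each requires $\Omega(n^2/p^2)$ bits in $p$ passes for
$1\le p\le\sqrt n$.
\end{theorem}

\begin{proof}
We encode the circuit of Section~\ref{sec:reduction} in a graph with $O(kL)$
vertices, so that each edge can be generated by one party. The proofs of
Theorem~\ref{thm:main} and Corollary~\ref{cor:stream} then apply with a larger
$c_0$ and with isolated vertices as padding. Regard $\mathbf1$ as an AND gate
and $\mathbf0$ as an OR gate, both without inputs.

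\emph{LFMIS.}
For each gate $g$, in topological order, create two adjacent vertices $g^+$ and
$g^-$. If $g$ is an AND gate, put $g^+$ first and join it to $v^-$ for every
input $v$. If $g$ is an OR gate, put $g^-$ first and join it to $v^+$ for every
input $v$. By induction, the LFMIS contains $g^+$ exactly when $g$ is true, and
$g^-$ exactly when $g$ is false. It therefore reveals the value of $o$.

\emph{Degeneracy.}
Add a feedback wire from $o$ into the OR gate $\mathbf0$. We build an undirected
graph $G_0$ with a threshold $\tau(v)$ at each vertex. Every gate is a vertex.
An AND gate has threshold equal to its number of inputs and is adjacent to those
inputs. An OR gate has threshold $1$. For each wire from a gate $v$ into an OR
gate $g$, add new vertices $a,a',c$ with thresholds $1,1,2$ and the edges
\[
  va,\quad va',\quad ac,\quad a'c,\quad cg.
\]
OR gates have at most two inputs, so $G_0$ has $n_0=O(kL)$ vertices. Let a
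vertex $v$ \emph{fire} once at least $\tau(v)$ of its neighbors have fired.

Suppose that $o$ is true. All true gates fire, by induction. The feedback wire
then fires $\mathbf0$, and a second induction shows that every vertex fires.

Suppose that $o$ is false. Let $\Phi$ consist of the true gates and the vertices
$a,a',c$ of the wires leaving true gates. We claim that every $v\notin\Phi$ has
fewer than $\tau(v)$ neighbors in $\Phi$. A false gate feeds no true AND gate.
Hence a false OR gate has no neighbor in $\Phi$, and the only neighbors of a
false AND gate in $\Phi$ are its true inputs. On a wire leaving a false gate,
$a$ and $a'$ have no neighbor in $\Phi$, and $c$ has at most one. This proves
the claim.

Now add a clique $P$ on $K=2n_0$ ordered vertices. For $v\in V(G_0)$, put
\[
  q(v)=K-1+\tau(v)-\deg_{G_0}(v).
\]
Since $0\le\tau(v)\le\deg_{G_0}(v)<n_0$, we have $K/2\le q(v)<K$. Join $o$ to
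the last $q(o)$ vertices of $P$, and join every other $v$ to the first $q(v)$.
Each $v\in V(G_0)$ now has degree $K-1+\tau(v)$, and each vertex of $P$ is
adjacent to $o$ or to $\mathbf0$. No gate meets private wires of both parties,
so one party knows $q(v)$ and can supply the new edges at $v$.

If $o$ is true, delete the vertices of $G_0$ in firing order and then those of
$P$. Each has degree at most $K-1$ when deleted, so the degeneracy is less than
$K$. If $o$ is false, then $o,\mathbf0\notin\Phi$, and deleting $\Phi$ leaves a
graph of minimum degree at least $K$. Thus the degeneracy reveals the value of
$o$.
\end{proof}

\section{The Two-Terminal Lemma and a Query Lower Bound}

Consider a DGG whose only terminals $t_1,t_2$ have payoffs $1$ and $2$, and in
which no vertex has value $0$. Let $W_i$ be the set of vertices of value $i$,
and let $m_i$ be the number of edges with head in $W_i$. Lemma~8 of~\cite{CKTZZ}
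asserts that one of $W_1,W_2$ can be found in $O(\min\{m_1,m_2\})$ time.
Gorbachev's example~\cite{Gorbachev} shows that the proposed algorithm is wrong.
No other algorithm achieves this bound either.

\begin{proposition}\label{prop:eight}
Suppose that a randomized algorithm accesses such games through arrays of
incoming and outgoing neighbors, without preprocessing, and on each game returns
$W_1$ or $W_2$ with probability at least $2/3$. Then it makes $\Omega(m)$
expected probes on a family of games with $m_1=1$.
\end{proposition}

\begin{proof}
Take \Max{} vertices $v_1,\dots,v_\ell$, both edges between $v_j$ and $v_{j+1}$
for each $j<\ell$, and the edges $(v_1,t_1)$ and $(v_\ell,t_2)$. In this game
$G$ we have $m=2\ell$, $W_1=\{t_1\}$, and $m_1=1$.

For $j<\ell$, obtain $G_j$ by replacing the two edges between $v_j$ and
$v_{j+1}$ with self-loops at these vertices. This preserves all degrees and
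changes four array entries, which are different for different $j$. No vertex of
$G_j$ has value $0$, and its set $W_1$ is $\{t_1,v_1,\dots,v_j\}$. Hence no
answer is correct for both $G$ and $G_j$. With the same coins, the two runs
agree until a changed entry is probed. The run on $G$ must therefore probe one
of these four entries with probability at least $1/3$. Summing over $j$ gives at
least $(\ell-1)/3$ expected probes.
\end{proof}

\paragraph{AI Disclosure.}
This paper, including its proofs, was produced by an AI system.

\end{document}
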